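# On Incremental and Decremental Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a $(1+\varepsilon)$-approximate soft-margin Support Vector Machine (SVM) in $\mathbb R^d$ can be maintained under $n$ insertions, or under $n$ deletions, in total time $\tilde O(nd/\varepsilon+d^5/\varepsilon^3)$. The bound holds for every data set, including those without small coresets, and against an adaptive adversary. It depends only polylogarithmically on the regularization parameter and the scale of the data. For constant $\varepsilon$ and $n\ge d^4$, an update therefore costs about as much as reading one point. Under the Strong Exponential Time Hypothesis (SETH), the factor $1/\varepsilon$ is necessary, and so is a further factor equal to the number of alternations between insertions and deletions. On a sliding window, even a polynomial approximation factor requires $n^{1-o(1)}$ time per update.

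## 1 Introduction

Training sets change. New examples arrive, and old ones are removed because they are stale, wrong, or withdrawn by their owners. Retraining after each change requires a pass over the data, so one would like to update the model instead.

Tukan, Baykal, Feldman and Rus [14] proposed coresets as a way to bring SVM solvers to this setting. The size of their coreset is governed by the total *sensitivity*, where the sensitivity of a point is its largest share of the objective over all models. They also showed that the total sensitivity can be nearly linear in the number of points. Coresets of polynomial size are unavoidable even in constant dimension [9].

This leaves open whether an SVM can be updated quickly on data that cannot be compressed. We show that it can, and that the cost is determined by how often the updates change direction.

### 1.1 Our Contributions

We replace the supremum in the definition of sensitivity by an expectation. The algorithm maintains a Gaussian distribution over good models and scores each point by its expected loss. These scores tell us when to retrain and which points to retrain on. They also change rarely, so they can be maintained without scanning the data.

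Our results are as follows.

1. An algorithm that maintains a $(1+\varepsilon)$-approximate SVM under insertions followed by deletions in total time $\tilde O(nd/\varepsilon+d^5/\varepsilon^3)$. The model changes only $\tilde O(d/\varepsilon)$ times. A sequence of $\tau$ such phases costs $\tau$ times as much (Theorem 3).
2. A lower bound of $(n\tau/\varepsilon)^{1-o(1)}$ under SETH, for $\tau/\varepsilon\le n$. It matches the upper bound in polylogarithmic dimension when $\varepsilon\ge n^{-1/2}$ (Theorem 1a).
3. A lower bound of $n^{1-o(1)}$ per update for sliding windows, at every polynomial approximation factor (Theorem 1b).
4. The same upper bound for arbitrary sums of hinge functions, including $\ell_1$ regression (Theorem 2 and Corollary 1).

## 2 Related Work

Incremental and decremental SVM training goes back to Cauwenberghs and Poggio [7]. They fade a point in or out while preserving the optimality conditions, an idea we also use. Their method is exact but has no sublinear bound on the update time. Coresets and samples for the SVM objective [2, 9, 14] have worst-case size polynomial in $n$ when the regularization is weak. The streaming algorithms of [3, 11] give additive error on the average loss. To our knowledge, no earlier algorithm maintains a relative-error SVM under deletions, on all inputs, in amortized time $\mathrm{poly}(d,\log n,1/\varepsilon)$.

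The closest results concern other problems. Jiang, Peng and Weinstein [10] maintain least-squares regression under adaptive insertions in nearly linear time plus $\tilde O(d^5/\varepsilon^4)$, using small row samples that hinge losses lack. Bhattacharya, Kiss and Saranurak [4] show that packing and covering programs are easy under one-directional updates and SETH-hard under mixed ones. Their algorithms require nonnegative coefficients. Monotone barrier potentials also drive incremental flow algorithms [6].

We borrow several tools. The static solver of van den Brand, Lee, Sidford and Song [5] solves tall linear programs in time $\tilde O(nd+d^3)$. From it we take the detection of changed slacks by heavy-hitter queries over dyadic time windows, with exact verification to hide the randomness. Renewing a sketch whenever the output changes is from [10]. Our potential is the objective of Gaussian variational inference, whose stationarity condition and convexity appear in [13] and [8]. Our reductions follow the general approach of [1]. The new ingredients are a smoothing under which this potential controls both the number of retrainings and the total movement of all margins, and the algorithm built on it.

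## 3 Problem Definition

As in [14], a point is $p=(x,y)$ with $x\in\mathbb R^d\times\{1\}$ and $y\in\{\pm1\}$, and it has a weight $u(p)$. Data sets are multisets, and $[t]_+=\max\{t,0\}$. The SVM objective, with unregularized bias $w_{d+1}$, is
$$F_\lambda(P,w)=\tfrac12\|w_{1:d}\|^2+\lambda\sum_{p=(x,y)\in P}u(p)\,[1-y\langle x,w\rangle]_+ .$$

**Definition 1 (Dynamic SVM).** Starting from $P=\emptyset$, an adversary makes at most $n$ insertions and deletions, each of which may depend on all earlier outputs. After each update the algorithm must output $w$ with
$$F_\lambda(P,w)\le(1+\varepsilon)\min_{w'}F_\lambda(P,w').$$
A *phase* is a run of insertions followed by a run of deletions.

A single phase covers both the incremental problem and the decremental problem, including its preprocessing.

**Conventions.** Let $\varepsilon\in(0,1)$. The algorithm knows $n$ and a bound $\Gamma\ge\max\{n,d,1/\varepsilon\}$ such that $\|x\|\le\Gamma$ and $\Gamma^{-1}\le\lambda u(p)\le\Gamma$. Put $\Lambda=\ln\Gamma$. The notation $\tilde O$ hides powers of $\Lambda$. We assume that $\Gamma$ exceeds a large absolute constant, and $o(1)$ refers to $\Gamma\to\infty$. Running times count real arithmetic operations. Elementary functions, the normal distribution function, and uniform or normal samples have unit cost.

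**Hinge sums.** We solve a more general problem, in which $d$ denotes the number of variables:
$$H_c(w)=\tfrac12w^\top Qw+\sum_i c_i\,[b_i+\langle a_i,w\rangle]_+,\qquad \Gamma^{-1}I\preceq Q\preceq\Gamma I,\quad |b_i|,\|a_i\|\le\Gamma. \tag{1}$$
Inserting point $i$ changes $c_i$ from $0$ to $1$, and deleting it changes $c_i$ back. The algorithm also uses intermediate weights $c_i\in[0,1]$.

## 4 Method

We first treat one phase of the *normalized problem*: achieve additive error $\varepsilon$ in (1), with permission to stop if $\min H_c>1$. Rescaling will then give relative error. Set
$$\mu=\frac{\varepsilon}{n\Lambda^2},\qquad \theta=\frac{\varepsilon}{d\Lambda^2},\qquad r=\Lambda^{-2},\qquad \sigma=\theta\Lambda^{-6}.$$

**Smoothing.** Let $J=\lceil\log_2(4\Gamma^2/\mu)\rceil=O(\Lambda)$. Let $\pi_j=2^{-j}$ for $1\le j<J$, and $\pi_J=2^{1-J}$. With probability $\pi_j$, draw $\zeta$ uniformly from $[-2^j\mu,2^j\mu]$. Define
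$$\phi(t)=\mu+\mathbb E[t+\zeta]_+ .$$
This function is close to the hinge, but it has the curvature of a logarithmic barrier on both sides of the kink.

**Scores.** A *center* is a matrix $X=[w\ \ L]\in\mathbb R^{d\times(d+1)}$, where $L$ is lower triangular with positive diagonal. It represents the random model $w+Lg$, with $g\sim N(0,I_d)$. The *margin vector* of point $i$ is
$$m_i(X)=(b_i+\langle a_i,w\rangle,\ L^\top a_i).$$
For $m=(z,v)$ put
$$\psi(m)=\mathbb E\,\phi(z+\langle v,g\rangle),\qquad \rho(m)=\mu+\|m\|.$$
Both depend on $v$ only through $\|v\|$. The *score* of point $i$ is $\psi(m_i(X))$. Since $\phi$ is piecewise quadratic with $O(\Lambda)$ pieces, $\psi$ and its gradient have closed forms with $O(\Lambda)$ terms.

**Potential.** The algorithm follows the minimizer of
$$\Phi_c(X)=\Psi_c(X)-\theta\ln\det L,\qquad \Psi_c(X)=\tfrac12\operatorname{tr}(X^\top QX)+\sum_i c_i\,\psi(m_i(X)).$$
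Every term is convex in $X$. Write $\Phi_c^*$ for the minimum.

Let $\|W\|_X=\|L^{-1}W\|_F$, and let $B(X,s)$ be the set of centers $X'$ with $\|X'-X\|_X\le s$. For $s<1$, these are the matrices $X+LZ$ with $Z=[\eta\ \ \Delta]$, $\Delta$ lower triangular, and $\|Z\|_F\le s$.

The algorithm stores estimates $\tilde\psi_i$ and $\tilde\rho_i$ for each point, together with the value
$$V=\tfrac12\operatorname{tr}(X_k^\top QX_k)+\sum_i c_i\tilde\psi_i$$
at the current center $X_k=[w_k\ \ L_k]$. It also keeps the vectors $q_i=a_i/\tilde\rho_i$ in a search tree. On a query $h$, the tree reports $\{i:|\langle q_i,h\rangle|\ge1\}$. A *sketch* is a $d\times\ell$ matrix of independent $N(0,1/\ell)$ entries, where $\ell=\lceil\Lambda^6\rceil$.

---

**Algorithm 1**

Start with $k=0$, $c^0=c=0$, a counter at zero, and $X_0=[0\ \ L_0]$, where $L_0L_0^\top=\theta Q^{-1}$. Draw a sketch $G_0$ and compute $L_0G_0$.

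**Update**$(i)$

1. For an insertion, store $i$ with $c_i=0$ and call Refresh$(i)$.
2. Move $c_i$ toward its target, adding $\tilde\psi_i$ to the counter per unit of weight moved. Whenever the counter reaches $\sigma$, pause and call Checkpoint.
3. For a deletion, discard $i$ and set $q_i=0$. In either case, output $w_k$.

**Checkpoint**

4. Increase $k$ by one, set $c^k=c$, and reset the counter.
5. Sample $M=\lceil\Lambda^2/\sigma^2\rceil$ points independently, with probabilities proportional to $c_i\tilde\psi_i$. Use them to run projected stochastic gradient descent on $\Phi_c$ over $B(X_{k-1},r)$. Let $X_k$ be the average iterate.
6. Draw a new sketch $G_k$ and compute $L_kG_k$.
7. For each $j\ge0$ with $2^j\mid k$, make $\lceil\Lambda^2\rceil$ queries $h=\Lambda^3(X_k-X_{k-2^j})g'$, each with a fresh $g'\sim N(0,I_{d+1})$. Then refresh all reported points.
8. If the current update is an insertion and $V>4$, stop.

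**Refresh**$(i)$

9. Put $\tilde m=(b_i+\langle a_i,w_k\rangle,\ (L_kG_k)^\top a_i)$. Set $\tilde\psi_i=\psi(\tilde m)$ and $\tilde\rho_i=\rho(\tilde m)$, and update $q_i$.

---

The tree and the stochastic gradients are specified in Appendix A.8.

### 4.1 Computational Complexity

Each checkpoint moves $\Phi_c^*$ by $\Theta(\sigma)$, upward during insertions and downward during deletions. Hence there are $\tilde O(d/\varepsilon)$ checkpoints. Line 5 examines $\tilde O(d^2/\varepsilon^2)$ points at each of them, which accounts for the term $d^5/\varepsilon^3$.

The main difficulty is to avoid recomputing $n$ scores at every checkpoint. The curvature of $\phi$ makes a constant relative change in one margin vector cost $\Omega(\mu)$ in potential. The potential has range $O(1)$, so there are only $\tilde O(n/\varepsilon)$ such changes at each time scale. Line 7 finds them at an amortized cost of $\tilde O(d)$ each.

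## 5 Analysis

We first record the properties of the smoothing. We then state the lower bounds, followed by the lemmas that lead to the upper bound. Proofs are in the Appendix.

### 5.1 Preliminaries

**Lemma 1.** The function $\phi$ is convex and satisfies the following.

- (a) $[t]_++\mu\le\phi(t)\le[t]_++O(\Lambda\mu)$.
- (b) $0\le\phi'\le1$ and $(|t|+\mu)\phi'(t)\le2\phi(t)$.
- (c) $\phi''\le1/\mu$, and $\phi''(t)\ge\mu/(8(|t|+\mu)^2)$ for $|t|\le4\Gamma^2$.

**Lemma 2.** Let $m=(z,v)$ and $m'$ have norm at most $2\Gamma^2$. Put $Y=z+\langle v,g\rangle$ and $\chi(m)=\mathbb E\phi''(Y)$.

- (a) For $f\in\{\phi,\phi',\phi''\}$ and any standard normal $\xi$, possibly dependent on $Y$,
$$\mathbb E[f(Y)\xi^2]=O(\Lambda)\,\mathbb Ef(Y),\qquad \mathbb E[f(Y)|\xi|]=O(\sqrt\Lambda)\,\mathbb Ef(Y).$$
- (b) $\|\nabla\psi(m)\|=O(\Lambda^{3/2})\,\psi(m)/\rho(m)$.
- (c) If $v\ne0$, then $\|\nabla\chi(m)\|=O(\Lambda)\,\chi(m)/\|v\|$.
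- (d) With $\delta(m,m')=\|m-m'\|/(\rho(m)+\rho(m'))\le1$,
$$\psi(m)+\psi(m')-2\psi\big(\tfrac{m+m'}2\big)=\Omega(\mu)\,\delta(m,m')^2 .$$

Integrating (b) along a segment gives
$$\|m'-m\|=O(\Lambda^{-2})\rho(m)\quad\Longrightarrow\quad \frac{\psi(m')}{\psi(m)}=1+o(1)\ \text{ and }\ \frac{\rho(m')}{\rho(m)}=1+o(1). \tag{2}$$
If $m_i(X)=(z_i,v_i)$, then $m_i(X+LZ)=m_i(X)+Z^\top v_i$. Hence (2) applies to every point throughout $B(X,r)$ whenever $\|X\|_F\le\Gamma/4$.

### 5.2 Lower Bounds for the Update Time

**Theorem 1.** Assume SETH for randomized algorithms. The following hold even for $\lambda=1$, unit weights, $d=O(\log^2n)$, $\Gamma=\mathrm{poly}(n)$, and an oblivious adversary.

- (a) Fix $\alpha>0$ and $\beta\ge0$ with $\alpha+\beta\le1$. Dynamic SVM with $\varepsilon=n^{-\alpha}$ and at most $n^\beta$ phases requires total time $n^{1+\alpha+\beta-o(1)}$. For $\beta=0$, this holds separately for the incremental and the decremental problem.
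- (b) Fix $C>0$. Maintaining an $n^C$-approximate SVM on a sliding window over a stream of $n$ points requires total time $n^{2-o(1)}$.

### 5.3 Upper Bound for the Update Time

Call $c$ *admissible* if $\min H_c\le9$. A center that nearly minimizes the potential gives a good model.

**Lemma 3.** For admissible $c$, the minimum of $\Phi_c$ is attained and lies in $[-1,10]$. If $X=[w\ \ L]$ satisfies $\Phi_c(X)\le\Phi_c^*+9\sigma$, then $\|X\|_F\le\Gamma/4$ and
$$H_c(w)\le\Psi_c(X)\le\min H_c+\varepsilon .$$

The next lemma removes all dependence on the conditioning of the data.

**Lemma 4.** Let $c$ be admissible, let $X^*=[w^*\ \ L]$ minimize $\Phi_c$, and write $m_i(X^*)=m_i=(z_i,v_i)$. Then
$$L^\top QL+\sum_i c_i\,\chi(m_i)\,v_iv_i^\top=\theta I. \tag{3}$$
Moreover, every center $X$ satisfies
$$\Phi_c(X)-\Phi_c^*=\Omega(\theta/\Lambda)\,\min\{r,\|X-X^*\|_{X^*}\}^2 .$$

Write $\Phi_k=\Phi_{c^k}$. *Round $k$* is the period from checkpoint $k$ to checkpoint $k+1$. Call it *valid* if:

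- **(I1)** $\Phi_k(X_k)\le\Phi_k^*+\sigma$.
- **(I2)** The stored $\tilde\psi_i$ and $\tilde\rho_i$ are within a factor $2$ of $\psi(m_i(X_k))$ and $\rho(m_i(X_k))$.
- **(I3)** Every weight vector in the round, including the first and last, is admissible.

**Lemma 5.** Let round $k$ be valid, and let $c$ occur in it. Then $L_k^\top QL_k\preceq2\theta I$, all minimizers of $\Phi_c$ lie in $B(X_k,r)$, and
$$|\Phi_c^*-\Phi_k^*|\le4\sigma,\qquad \Phi_c(X_k)\le\Phi_c^*+9\sigma .$$
If the round is completed and weights only increase, then $\Phi_{k+1}^*-\Phi_k^*\ge\sigma/4$. If they only decrease, then $\Phi_{k+1}^*-\Phi_k^*\le-\sigma/4$.

Over many rounds, the squared movement of the margins grows only linearly in the number of rounds.

**Lemma 6.** Let $s<k$. Suppose that rounds $s,\dots,k-1$ are valid, that (I1) holds for $k$, and that weights only increase or only decrease in these rounds. Then
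$$\sum_{i:\ c_i^s=c_i^k=1}\delta\big(m_i(X_s),m_i(X_k)\big)^2=O\big((k-s)\,\sigma/\mu\big).$$

**Lemma 7.** On one phase with at most $n$ insertions, Algorithm 1 has the following properties with probability $1-e^{-\Omega(\Lambda^2)}$.

- It stops only if $\min H_c>1$.
- After each completed update, $H_c(w_k)\le\min H_c+\varepsilon$ and $\tfrac12\min H_c\le V\le2(\min H_c+\varepsilon)$.
- It makes $\tilde O(d/\varepsilon)$ checkpoints and takes total time $\tilde O(nd/\varepsilon+d^5/\varepsilon^3)$.

The adversary may see the output models. The value $V$ stays internal.

**Theorem 2.** Under $n$ adaptive updates forming $\tau$ phases, one can maintain $w$ with
$$H_c(w)\le(1+\varepsilon)\min H_c+1/\Gamma$$
in total time $\tilde O\big(\tau(nd/\varepsilon+d^5/\varepsilon^3)\big)$, with probability at least $1-1/\Gamma$. The output changes $\tilde O(\tau d/\varepsilon)$ times.

**Theorem 3 (Main theorem).** Dynamic SVM with $n$ adaptive updates forming $\tau$ phases can be solved in total time
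$$\tilde O\big(\tau\,(nd/\varepsilon+d^5/\varepsilon^3)\big),$$
with $\tilde O(\tau d/\varepsilon)$ changes of the model. With probability at least $1-1/\Gamma$, these bounds hold and all outputs are correct.

Taking $Q=\Gamma^{-4}I$ and replacing $\Gamma$ by $\Gamma^4$ in Theorem 2 removes the regularizer.

**Corollary 1.** Let $H^0(w)=\sum_{i\in P}[b_i+\langle a_i,w\rangle]_+$. Within the same bounds, one can maintain $w$ with
$$H^0(w)\le(1+\varepsilon)\min_{\|w'\|\le\Gamma}H^0(w')+1/\Gamma .$$

This covers $\ell_1$, quantile and support vector regression, whose losses are sums of two hinges. With $\varepsilon=1/2$, it also handles one phase of updates to a general system of linear inequalities in time $\tilde O(nd+d^5)$. Whenever the system has a solution of norm at most $\Gamma$, the output has total violation at most $1/\Gamma$.

## 6 Conclusion

Small coresets are not needed for fast SVM updates. For $n$ large relative to $d$ and $1/\varepsilon$, the amortized cost is $\tilde O(\tau d/\varepsilon)$ on every data set. The factor $\tau/\varepsilon$ is necessary under SETH, and a factor $d$ is needed to read the input. We have not shown that their product is necessary.

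The algorithm stores the whole data set. We have not optimized its logarithmic factors, analyzed rounding errors, or evaluated it empirically. Reducing the term $d^5/\varepsilon^3$ and exploiting sparse features remain open.

## A Proofs of the Results in Section 5

### A.1 Proof of Lemma 1

Part (a) follows from Jensen's inequality, from $[t+\zeta]_+\le[t]_++[\zeta]_+$, and from $\mathbb E[\zeta]_+=(J+1)\mu/4$.

For (b), note that $\phi'(t)=\Pr[\zeta>-t]$. If $t\ge0$, the claim follows from (a). If $t<0$, then
$$\phi'(t)\le\tfrac12\sum_{j:\,2^j\mu>|t|}\pi_j\le\mu/|t|,$$
so $(|t|+\mu)\phi'(t)\le2\mu\le2\phi(t)$.

For (c), $\phi''$ is the density of $\zeta$:
$$\phi''(t)=\sum_j\frac{\pi_j}{2^{j+1}\mu}\,\mathbf 1\{|t|\le2^j\mu\}\le\frac1\mu .$$
If $|t|\le4\Gamma^2$, the least $j\ge1$ with $2^j\mu\ge|t|$ satisfies $j\le J$ and $2^j\mu\le2(|t|+\mu)$. Its term alone gives the lower bound. ∎

### A.2 Proof of Lemma 2

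Write $Y=z+e\xi_0$, where $e=\|v\|$ and $\xi_0$ is a coordinate of $g$ in a suitable orthonormal basis. On the event $|\xi_0|\le1$ we have $|Y|\le\sqrt2\|m\|\le3\Gamma^2$.

**(a)** All three functions are at least $\Gamma^{-O(1)}$ on $[-3\Gamma^2,3\Gamma^2]$. For $\phi'$, this follows by integrating Lemma 1(c) from $-4\Gamma^2$. Thus $\mathbb Ef(Y)\ge\Gamma^{-O(1)}$, while $\mathbb Ef(Y)^2\le\Gamma^{O(1)}$. By Cauchy–Schwarz,
$$\mathbb E[f(Y)\xi^2]\le C\Lambda\,\mathbb Ef(Y)+\big(\mathbb Ef(Y)^2\big)^{1/2}\big(\mathbb E[\xi^4\mathbf 1\{\xi^2>C\Lambda\}]\big)^{1/2}.$$
The last factor is $O(\Gamma^{-C/8})$, so a large constant $C$ gives the first bound. Another application of Cauchy–Schwarz gives the second.

**(b)** We have $\nabla\psi=\mathbb E[\phi'(Y)(1,g)]$, and the components of $g$ other than $\xi_0$ average to zero. By (a), $\|\nabla\psi\|=O(\sqrt\Lambda)\,\mathbb E\phi'(Y)$.

Gaussian integration by parts and (a) give
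$$e\,\mathbb E\phi'(Y)=\mathbb E[\phi(Y)\xi_0]=O(\sqrt\Lambda)\,\psi(m).$$
Since $\rho(m)\le\mu+|Y|+e(1+|\xi_0|)$, Lemma 1(b) and (a) now yield
$$\rho(m)\,\mathbb E\phi'(Y)\le2\psi(m)+O(\sqrt\Lambda)\,e\,\mathbb E\phi'(Y)=O(\Lambda)\,\psi(m).$$
Combining the two bounds proves (b).

**(c)** Differentiating the density of $Y$ gives
$$\partial_z\chi=\mathbb E[\phi''(Y)\xi_0]/e,\qquad \partial_e\chi=\mathbb E[\phi''(Y)(\xi_0^2-1)]/e .$$
Apply (a).

**(d)** Let $u=m'-m$ and $\bar g=(1,g)$. Since $\phi'$ is Lipschitz, the left side equals
$$\int_0^1\min\{t,1-t\}\ \mathbb E\big[\phi''(\langle m+tu,\bar g\rangle)\,\langle u,\bar g\rangle^2\big]\,dt .$$
Fix $t$ and define $\xi_0$ for the vector $m+tu$. On $|\xi_0|\le1$, Lemma 1(c) bounds $\phi''$ below by $\mu/(16(\rho(m)+\rho(m'))^2)$. The matrix $\mathbb E[\mathbf 1\{|\xi_0|\le1\}\,\bar g\bar g^\top]$ is diagonal in the chosen basis, with entries greater than $1/6$. The claim follows. ∎

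### A.3 Proof of Theorem 1

We use the following consequence of SETH [15]. Given $A,B\subseteq\{0,1\}^D$ with $|A|=|B|=N$ and $D=\lceil\log^2N\rceil$, deciding whether some $a\in A$ and $b\in B$ are orthogonal requires time $N^{2-o(1)}$. We may assume $0\notin A$. Call $b$ *matched* if it is orthogonal to some $a\in A$. Errors of a randomized algorithm are removed by a majority vote over $O(\log N)$ repetitions.

**Encoding.** Consider constraints $e_0t+\langle e,x\rangle\ge1$ on a scalar $t$ and a vector $x$. Fix a scale $R$. Encode each constraint by the feature vector $(Re_0,R^2e)$ with label $+1$ and by its negative with label $-1$. Read a model as $w_{1:d}=(t/R,\,x/R^2)$.

The two hinge losses sum to at least twice the violation of the constraint, with equality at zero bias. Hence, if $(t_0,x_0)$ is feasible, every $K$-approximate model satisfies
$$t^2\le E\quad\text{and}\quad\text{every violation}\le E/R^2,\qquad\text{where } E=K\big(t_0^2+\|x_0\|^2/R^2\big). \tag{4}$$

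**(a)** Put $n=4N$, $R=N^3$ and $k=\lfloor n^\alpha/(8D)\rfloor$. First insert $\langle a,x\rangle\ge1$ for all $a\in A$. For a group $b_1,\dots,b_k$ of vectors from $B$, let block $j$ consist of the constraints
$$(t-x_l)/j\ge1\qquad\text{for all $l$ with }b_{j,l}=0 .$$
Consider the moment at which exactly blocks $1,\dots,j$ are present. The point $(j+1,\mathbf 1)$ is feasible, so (4) bounds all violations by $\nu=N^{-3}$.

If $b_j$ is unmatched, then $(j,b_j)$ is feasible. By (4),
$$t\le(1+\varepsilon)j\le j+\tfrac1{8D}.$$
If $a\in A$ is orthogonal to $b_j$, then
$$1-\nu\le\langle a,x\rangle\le\|a\|_1(t-j+j\nu),$$
so $t>j+\frac1{2D}$. The output therefore decides whether $b_j$ is matched.

Insert the blocks in order and delete them in reverse order. This is one phase, with at most $4kD\le n^\alpha/2$ updates, and either half of it decides the whole group. Thus one sequence of at most $n$ updates handles $\lfloor n^\beta\rfloor$ groups, or $n^{\alpha+\beta-o(1)}$ vectors. If it took time $n^{1+\alpha+\beta-\gamma}$ for a constant $\gamma>0$, we could decide all of $B$ in time $N^{2-\gamma+o(1)}$.

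**(b)** Add two variables $u,s$, scaled like the coordinates of $x$. The permanent constraints are $u\ge1$ and $\langle a,x\rangle-u\ge1$ for $a\in A$. For $j=1,\dots,N$ define the blocks
$$C_j:\ \ 2ju-s\ge1,\qquad\qquad D_j:\ \ t+s-(2j-1/D)u-x_l\ge1\quad\text{for all $l$ with }b_{j,l}=0 .$$
Pad each block to $D$ constraints with copies of $u\ge1$. Stream $C_1,\dots,C_N$, then the permanent constraints, then $D_1,\dots,D_N$. Choose the window to hold the permanent constraints and $N+1$ blocks. After $D_j$ arrives, these blocks are $C_j,\dots,C_N,D_1,\dots,D_j$.

The stream has length $n=O(ND)$. Put $K=n^C$ and $R=KN^3$.

Set $u=2D$ and $s=2ju-1$. Then every $C_{j'}$ with $j'\ge j$ holds, and $D_{j'}$ becomes $x_l\le t+2(j-j')u$. So $t=u+1$, $x=(u+1)\mathbf 1$ is feasible, and (4) bounds all violations by $1/2$. If $b_j$ is unmatched, then $t=0$, $x=(u+1)b_j$ is also feasible, and (4) forces the output to have $|t|\le1/N$.

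Suppose instead that $a\in A$ is orthogonal to $b_j$. The output satisfies every constraint with right side $1/2$. Adding $C_j$ to $D_j$ gives $x_l\le t-1+u/D$ on the support of $a$. Since $u>0$,
$$u+\tfrac12\le\langle a,x\rangle\le\|a\|_1(t-1)+u,$$
so $t>1$. One pass over the stream therefore solves the instance. ∎

### A.4 Proof of Lemma 3

Jensen's inequality gives $H_c(w)\le\Psi_c(X)$. Evaluate $\Phi_c$ at a minimizer of $H_c$, with $L=\Gamma^{-4}I$. By Lemma 1(a),
$$\Phi_c^*\le\min H_c+O(n\Lambda\mu)+O(\Gamma^{-2})+4\theta d\Lambda=\min H_c+O(\varepsilon/\Lambda).$$

For the other direction, $\|X\|_F^2\le2\Gamma\,\Psi_c(X)$, so $\det L\le(2\Gamma\,\Psi_c(X))^{d/2}$. Using $\ln\Psi_c\le\Psi_c$, we obtain
$$\Phi_c(X)\ge(1-\varepsilon/\Lambda)\,\Psi_c(X)-\varepsilon/\Lambda .$$
On a sublevel set of $\Phi_c$, the matrix $X$ is therefore bounded, and $\det L$ is bounded away from zero. So the minimum is attained, and it lies in $[-1,10]$.

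If $\Phi_c(X)\le\Phi_c^*+9\sigma$, the two displays give $\Psi_c(X)\le\min H_c+O(\varepsilon/\Lambda)\le10$. Hence $\|X\|_F\le\sqrt{20\Gamma}\le\Gamma/4$. ∎

### A.5 Proof of Lemma 4

Define
$$f(x)=\tfrac12(w^*+Lx)^\top Q(w^*+Lx)+\sum_ic_i\,\phi(z_i+\langle v_i,x\rangle),$$
and, for $\det S>0$,
$$\Theta(\eta,S)=\mathbb Ef(\eta+Sg)-\theta\ln\det S .$$
The function $\Theta$ depends on $S$ only through $SS^\top$. For lower triangular $S$ with positive diagonal, it equals $\Phi_c([w^*+L\eta\ \ LS])$ up to an additive constant. By Cholesky factorization, $(0,I)$ therefore minimizes $\Theta$ over all $(\eta,S)$.

The derivative in $S$ vanishes there, so $\mathbb E[\nabla f(g)g^\top]=\theta I$. Gaussian integration by parts turns this into $\mathbb E\nabla^2f(g)=\theta I$, which is (3).

For the growth bound, convexity lets us assume $X=X^*+L[\eta\ \ \Delta]$ with $\|\eta\|^2+\|\Delta\|_F^2\le r^2$. Define a symmetric matrix $D$ by
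$$I+D=\big((I+\Delta)(I+\Delta)^\top\big)^{1/2}.$$
Then $\|D\|\le r$ and $2D+D^2=\Delta+\Delta^\top+\Delta\Delta^\top$. Since $\Delta$ is triangular, $\sqrt2\|\Delta\|_F\le\|\Delta+\Delta^\top\|_F\le2\|\Delta\|_F$. It follows that
$$\tfrac12\|\Delta\|_F\le\|D\|_F\le2\|\Delta\|_F .$$
We must bound $\Theta(\eta,I+D)-\Theta(0,I)$ from below.

For $t\in[0,1]$, let $q(t)=\mathbb Ef(g+t(\eta+Dg))$ and
$$m_i^t=m_i+t(\langle\eta,v_i\rangle,Dv_i),\qquad Y_i^t=\langle m_i^t,(1,g)\rangle .$$
We have $\|m_i^t-m_i\|\le2r\|v_i\|$, and $\|m_i^t\|\le2\Gamma^2$ by Lemma 3. Since $\Lambda r=o(1)$, Lemma 2(c) shows that $\chi(m_i^t)$ is within a factor $2$ of $\chi(m_i)$.

Now use the inequality $(x+x')^2\ge x^2/2-x'^2$, Lemma 2(a), and (3). For an absolute constant $C\ge1$,
$$\begin{aligned}
q''(t)&\ge\eta^\top L^\top QL\eta+\sum_ic_i\,\mathbb E\big[\phi''(Y_i^t)\,(\langle v_i,\eta\rangle+\langle Dv_i,g\rangle)^2\big]\\
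&\ge\eta^\top L^\top QL\eta+\sum_ic_i\,\chi(m_i)\big(\tfrac14\langle v_i,\eta\rangle^2-C\Lambda\|Dv_i\|^2\big)\\
&\ge\theta\big(\tfrac14\|\eta\|^2-C\Lambda\|D\|_F^2\big).
\end{aligned}$$
Also $q''\ge0$, so $q''\ge q''/(4C\Lambda)$. The second derivative of $-\theta\ln\det(I+tD)$ is at least $\theta\|D\|_F^2/2$. Adding the two bounds gives
$$\frac{d^2}{dt^2}\Theta(t\eta,I+tD)\ge\theta\Big(\frac{\|\eta\|^2}{16C\Lambda}+\frac{\|D\|_F^2}4\Big).$$
The first derivative vanishes at $t=0$, and integrating twice finishes the proof. ∎

### A.6 Proof of Lemma 5

Let $X^*=[w^*\ \ L]$ minimize $\Phi_k$. By Lemma 4, every $X$ with $\Phi_k(X)\le\Phi_k^*+9\sigma$ satisfies
$$\|X-X^*\|_{X^*}=O\big(\sqrt{\sigma\Lambda/\theta}\big)=O(\Lambda^{-5/2})=o(r).$$
This applies to $X_k$, so $L_k=L(I+\Delta)$ with $\|\Delta\|=o(1)$. By (3), $L_k^\top QL_k\preceq2\theta I$.

The norms at $X_k$ and at $X^*$ agree up to a factor $1+o(1)$. All such $X$ therefore lie in $B(X_k,r/2)$. In particular, $\Phi_k>\Phi_k^*+9\sigma$ on the boundary of $B=B(X_k,r)$.

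By (2) and (I2), each score is within a factor $4$ of $\tilde\psi_i$ throughout $B$. The counter ensures that $\sum_i|c_i-c_i^k|\,\tilde\psi_i\le\sigma$, so $|\Phi_c-\Phi_k|\le4\sigma$ on $B$. On the boundary of $B$ we get
$$\Phi_c>\Phi_k^*+5\sigma\ge\Phi_c(X_k).$$
By convexity, all minimizers of $\Phi_c$ lie in $B$. Both displayed inequalities of the lemma follow.

In a completed round in which the weights move in one direction, $\sum_i|c_i^{k+1}-c_i^k|\,\tilde\psi_i=\sigma$. So $\Phi_{k+1}-\Phi_k$ has the stated sign and has magnitude at least $\sigma/4$ throughout $B$. This ball contains the minimizers of both functions. ∎

### A.7 Proof of Lemma 6

Let $\Phi^-$ be whichever of $\Phi_s$ and $\Phi_k$ has the smaller weights. It is pointwise the smaller of the two. By (I1) and Lemma 5, both $X=X_s$ and $X=X_k$ satisfy
$$\Phi^-(X)\le\max\{\Phi_s^*,\Phi_k^*\}+\sigma\le\min\Phi^-+5(k-s)\sigma .$$
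Consequently,
$$\Phi^-(X_s)+\Phi^-(X_k)-2\Phi^-\big(\tfrac{X_s+X_k}2\big)\le10(k-s)\sigma .$$
Every term of $\Phi^-$ is convex and so contributes a nonnegative amount to the left side. The maps $m_i$ are affine. Applying Lemma 2(d) to the terms of weight $1$ proves the claim. ∎

### A.8 Proof of Lemma 7

Call a probability *negligible* if it is $e^{-\Omega(\Lambda^2)}$. A union of $\Gamma^{O(1)}$ negligible events is negligible. We first assume that the tree answers exactly, and prove by induction that every round is valid. The initial center minimizes $\Phi_0$.

**Number of rounds.** At most one round contains both insertions and deletions. By Lemmas 3 and 5, there are at most $T=O(1/\sigma)=\tilde O(d/\varepsilon)$ consecutive valid rounds. In particular, $\log T=O(\Lambda)$.

**Invariant (I1).** Suppose that round $k-1$ is valid. By Lemma 5, it suffices to minimize $\Phi_k(X_{k-1}+LZ)$ over $\|Z\|_F\le r$, where $L=L_{k-1}$. We use the following unbiased gradient estimate, projected onto the triangular pattern of $Z$.

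- *Scores.* Let $S=\sum_ic_i\tilde\psi_i$, which is at most $20$ by Lemmas 3 and 5. For a sampled point with $m_i(X_{k-1})=m_i=(z_i,v_i)$, use
$$\frac S{\tilde\psi_i}\,v_i\,\nabla\psi(m_i+Z^\top v_i)^\top .$$
Its Frobenius norm is $O(\Lambda^{3/2})$ by Lemma 2(b) and (2). Omit this term if $S=0$.
- *Quadratic term.* Its gradient is $L^\top QX_{k-1}+AZ$, where $A=L^\top QL$. The first summand is precomputed and has norm at most $\operatorname{tr}(X_{k-1}^\top QX_{k-1})\le20$. Estimate $AZ$ by keeping one uniformly random column and multiplying it by $d+1$. Since $\|A\|\le2\theta$, this has norm $O(1)$.
- *Determinant.* Use its exact gradient, which has norm $O(\theta\sqrt d)=O(1)$.

The estimate has norm at most $G=O(\Lambda^{3/2})$. It costs $\tilde O(d^2)$ after $O(d^3)$ preprocessing, with samples drawn from a tree of partial sums.

Start at $Z=0$ and use step size $r/(G\sqrt M)$. The standard analysis [12] bounds the regret against the sampled gradients by $rG\sqrt M$. The difference from the true gradients contributes a martingale with increments at most $4rG$. By Azuma's inequality, the average iterate has error
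$$O(rG\Lambda/\sqrt M)=O(\sigma/\sqrt\Lambda)\le\sigma,$$
except with negligible probability.

**Invariant (I2).** A fresh sketch preserves the norm of a fixed vector up to a factor $1\pm\Lambda^{-2}$, except with negligible probability. The points stored at checkpoint $k$ are determined before $G_k$ is drawn.

Points inserted later need an argument, because the adversary is adaptive. Fix the adversary's coins and the history before $G_k$. Every output during round $k$ equals $w_k$. Hence the points inserted in this round form a prefix of the sequence that the adversary would produce if it always received $w_k$. That sequence is independent of $G_k$. By a union bound and (2), every refresh is accurate up to a factor $1+o(1)$.

In Line 7, $\langle q_i,h\rangle$ is a centered normal variable with standard deviation
$$\Lambda^3\,\|m_i(X_k)-m_i(X_{k-2^j})\|/\tilde\rho_i .$$
If this is at least $1$, each query reports $i$ with probability greater than $0.3$. So, except with negligible probability, an unreported point has moved by at most $\Lambda^{-3}\tilde\rho_i$ over that window.

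Suppose that $i$ was last refreshed at center $X_s$. Split $[s,k]$ into $O(\Lambda)$ windows $[k'-2^j,k']$ with $2^j\mid k'$. Point $i$ was stored, and was not reported, at the end of each window. Therefore
$$\|m_i(X_k)-m_i(X_s)\|=O(\Lambda^{-2})\,\rho(m_i(X_s)),$$
and (2) gives (I2).

**Invariant (I3) and the outputs.** During insertions, each round begins with $V\le4$, and $V$ grows by at most $\sigma$ within it. Thus $\min H_c\le\Psi_c(X_k)\le2V\le9$. Deletions only decrease $H_c$. This completes the induction.

Lemmas 3 and 5 give $H_c(w_k)\le\Psi_c(X_k)\le\min H_c+\varepsilon$. By (I2), $V$ is within a factor $2$ of $\Psi_c(X_k)$. This proves the bounds on $V$ and shows that $V>4$ implies $\min H_c>1$.

**The search tree.** Give point $i$ an independent vector $\gamma_i\sim N(0,I_p/p)$, where $p=\lceil\Lambda^2\rceil$. Place the points at the leaves of a balanced binary tree. A node with leaf set $I$ stores $S_I=\sum_{i\in I}\gamma_iq_i^\top$. Changing one $q_i$ takes time $\tilde O(d)$.

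On a query $h$, start at the root and expand a node whenever $\|S_Ih\|^2\ge1/2$. Test each reached leaf exactly.

Suppose that every $\|S_Ih\|^2$ is within a factor $2$ of $\sum_{i\in I}\langle q_i,h\rangle^2$. Then the answer is exact. Each expanded node also has $\sum_{i\in I}\min\{1,\langle q_i,h\rangle^2\}\ge1/4$, and the nodes on one level are disjoint. The query, together with the refreshes it causes, therefore costs
$$\tilde O\Big(d+d\sum_i\min\{1,\langle q_i,h\rangle^2\}\Big). \tag{5}$$

In the execution with exact answers, all updates and queries are independent of the $\gamma_i$. The factor-$2$ property thus holds for all nodes and queries of that execution, except with negligible probability. On this event, the actual execution coincides with it by induction on the queries.

**Total time.** Consider a query for the window $[s,k]$, and write $m=m_i(X_k)$ and $m'=m_i(X_s)$. At query time, $\tilde\rho_i$ is within a factor $4$ of $\rho(m)$, by (2) and by (I2) for round $k-1$.

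Except with negligible probability, $|\langle m-m',g'\rangle|\le\Lambda\|m-m'\|$ for all points. Since $\rho(m)+\rho(m')\le2\rho(m)+\|m-m'\|$, it follows that
$$\min\{1,\langle q_i,h\rangle^2\}=O(\Lambda^8)\,\delta(m,m')^2 .$$

Fix $j$, and sum $\delta^2$ over the stored points and over all windows of length $2^j$. There are three contributions.

- At most one window contains both insertions and deletions. It contributes at most $n$.
- In the other windows, points of weight $1$ at both ends contribute $O(T\sigma/\mu)=\tilde O(n/\varepsilon)$ in total, by Lemma 6.
- Every remaining point is updated during its window and contributes at most $1$. There are $O(n+T)$ such pairs of a point and a window, since each checkpoint interrupts only one update.

There are $O(\Lambda)$ values of $j$. By (5), all queries and refreshes cost $\tilde O(nd/\varepsilon+Td)$. The remaining work is
$$\tilde O(Td^3+TMd^2)=\tilde O(d^5/\varepsilon^3).\qquad∎$$

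### A.9 Proof of Theorem 2

At the start of each phase, restart and reinsert the current points. It then suffices to treat one phase.

Run Algorithm 1 on $H_c/U$ with accuracy $\varepsilon'=\varepsilon/100$, starting from $U=1/\Gamma$. Apply the following rules, repeatedly if necessary, before giving an output.

- If the run stops, double $U$ and restart on the current points.
- If, after a deletion, $V<1/8$ and $U>1/\Gamma$, halve $U$ and restart on the current points.

By Lemma 7, the first rule applies only when $\min H_c>U$. The second applies only when $\min H_c<U/4$, so the restarted run does not stop. Since $\min H_c\le H_c(0)\le\Gamma^2$, we always have $U\le2\Gamma^2$, and there are $O(\Lambda)$ runs.

Each run sees one phase and satisfies the bounds in (1) with $\Gamma^4$ in place of $\Gamma$. The value $V$ is used only to end a run, so the independence argument for the sketches is unaffected.

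An output has additive error at most $\varepsilon'U$. If $U=1/\Gamma$, this is at most $1/\Gamma$. Otherwise, during insertions we have $\min H_c>U/2$. During deletions we have $V\ge1/8$, and hence
$$\min H_c\ge(1/16-\varepsilon')U\ge U/20 .$$
In both cases $\varepsilon'U\le\varepsilon\min H_c$. Summing the bounds of Lemma 7 over the runs proves the theorem. ∎

### A.10 Proof of Theorem 3

If one label is absent, output $(0,\dots,0,\pm1)$ with the appropriate sign, which has cost zero.

Otherwise, let $\mathrm{opt}=\min_wF_\lambda(P,w)$. The hinge losses of two points with opposite labels sum to at least $2-2\Gamma\|w_{1:d}\|$. Considering whether $\|w_{1:d}\|$ exceeds $1/(2\Gamma)$ gives
$$\mathrm{opt}\ge1/(8\Gamma^2).$$

An optimal model has $\|w_{1:d}\|^2\le2F_\lambda(P,0)\le2\Gamma^2$. Clipping its bias to $[-2\Gamma^2,2\Gamma^2]$ increases no hinge loss. Adding the term $\frac12\varepsilon\Gamma^{-7}w_{d+1}^2$ to the objective therefore raises the optimum by at most $2\varepsilon\Gamma^{-3}\le\varepsilon\,\mathrm{opt}/4$.

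The modified objective has the form (1) in $d+1$ variables, with
$$b_p=\lambda u(p),\qquad a_p=-\lambda u(p)\,yx,$$
and with $\Gamma^8$ in place of $\Gamma$. Apply Theorem 2 with accuracy $\varepsilon/4$ to the entire update sequence. Whenever both labels are present, its output satisfies
$$F_\lambda(P,w)\le(1+\varepsilon/4)^2\,\mathrm{opt}+\Gamma^{-8}\le(1+\varepsilon)\,\mathrm{opt}.\qquad∎$$
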